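# Can one pair of sites have both same-tail and opposite-tail dependence in a dynamic spatio-temporal model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A very high value at one site may accompany a very high value at a second site in some episodes, and a very low value in others. We ask whether the dynamic spatio-temporal model of Yoo, Zhang, Wikle and Opitz (2025) can produce this behaviour. For finite linear combinations of arbitrary independent innovations, asymptotic dependence of both kinds forces an O-subexponential margin, and every such tail is attainable up to constant factors. This excludes the variance-gamma version of the model, however many innovations it has. We then quantify the obstruction at return period $e^\ell$. Given the regime labels, and more generally for every log-concave pair, the exact frontier between the two dependence coefficients is traced by combinations of two exponential variables. The largest value that two adjacent corners of the copula can both reach is asymptotic to $\log\ell/(2\ell)$; for all four corners it is asymptotic to $1/\ell$. When the labels are integrated out, with bounded skewness and switching probabilities at least $p$ and bounded away from one, the largest value for two adjacent corners tends to zero if and only if $p\ell\to\infty$.

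## 1 Introduction

Warm extremes in one region can coincide with cold extremes in another. Krock et al. (2023) documented this for North American winter temperatures and called for spatial models with dependence in all four corners of a bivariate copula. Yoo et al. (2025) responded with a low-rank autoregression whose innovations switch between a Gaussian regime and a stable or variance-gamma regime. In their variance-gamma example, some space–time pairs have same-tail dependence and others have opposite-tail dependence, but no pair has both. Their Appendix A.2 attributes this to the example having only one non-Gaussian innovation. We ask whether more innovations would help and, if not, how close the model can come.

Earlier work does not settle the question. Milek (2026) characterizes the signed tail coefficients that can be realized when the copula is unrestricted. Opitz (2017), Engelke et al. (2019) and Zhang et al. (2023) relate dependence in one corner to the tail classes of the underlying variables, and Balkema and Nolde (2010) give geometric conditions for asymptotic independence under light tails. These limit theorems, like those of Yoo et al., hold the parameters fixed as the threshold grows. A fitted model can adapt thousands of parameters to the threshold of interest, so bounds uniform in the parameters are also needed. We know of no earlier bounds of this kind linking different corners.

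Our contribution has three parts. First, we identify the marginal tails that permit both kinds of dependence in a linear model, with no regularity assumption on the independent innovations. Second, we find the exact finite-threshold trade-off for log-concave pairs, a class that contains the variance-gamma model given its labels. Third, we determine the order of the log return period up to which latent switching can sustain both kinds, assuming bounded skewness and switching probabilities bounded away from one. None of the bounds involves the number of basis functions, the transition matrix or the time lag.

Section 2 recalls the distribution classes, and Section 3 sets out the model. Section 4 contains the results and examples, and Section 5 discusses them. Proofs are in the appendices.

## 2 Background on the innovation distributions

Write $\overline F=1-F$. The letters $E,E',E_j,E_j'$ denote independent standard exponential variables, and $G,G_j$ denote independent standard Gaussian ones.

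**Definition 1 (O-subexponential distributions).** We write $F\in\mathcal{OS}$ if $\overline F>0$ everywhere and $\overline{F\star F}\le C\overline F$ for some constant $C$ (Klüppelberg, 1990; Shimura and Watanabe, 2005).

This is a weak form of the single big jump principle. It covers regularly varying tails, lognormal tails, and tails of order $x^{-3/2}e^{-x}$ such as the normal inverse Gaussian.

**Definition 2 (Log-concave distributions).** A law is log-concave if it has a log-concave density on the affine hull of its support.

Log-concavity is preserved by products, linear maps and conditioning on convex sets. Integrating out a variable from a log-concave function also preserves it (Prékopa, 1973). In particular, a univariate log-concave law has log-concave distribution and survival functions.

Yoo et al. fix the variance-gamma shape parameter at one. The density in their Section 2.2 is then asymmetric Laplace: it is the law of $sE-tE'$ for some $s,t>0$, and is log-concave.

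## 3 The dynamic spatio-temporal model and its four corners

The model is
$$
\boldsymbol Z_t=\boldsymbol\Phi\boldsymbol\alpha_t+\boldsymbol\epsilon_t,\qquad \boldsymbol\alpha_t=\boldsymbol M\boldsymbol\alpha_{t-1}+\boldsymbol\omega_t,\qquad \boldsymbol\alpha_0=\boldsymbol\omega_0,
$$
with $K$ basis functions, Gaussian measurement errors and independent innovation components. The values at any two space–time points therefore have the form
$$
X=\sum_{j=1}^J a_jw_j,\qquad Y=\sum_{j=1}^J b_jw_j, \tag{1}
$$
with independent $w_j$. Any coefficients can occur, through the choice of $\boldsymbol\Phi$. In the variance-gamma version, each $w_j$ is either a centred Gaussian or
$$
w_j=(1-B_j)\sigma_jG_j+B_j(s_jE_j-t_jE_j'),\qquad B_j\sim\text{Bernoulli}(p_j), \tag{2}
$$
where the $B_j$ are independent regime labels and $\sigma_j,s_j,t_j>0$.

Throughout, $X$ and $Y$ have continuous distribution functions. For $u\in(1/2,1)$, put $\varepsilon=1-u$ and $\ell=\log(1/\varepsilon)$. Define $x_\pm$ by $\Pr(X>x_+)=\Pr(X<x_-)=\varepsilon$, and $y_\pm$ likewise. Then
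$$
\chi^{UU}(u)=\Pr(Y>y_+\mid X>x_+),\qquad \chi^{UL}(u)=\Pr(Y<y_-\mid X>x_+),
$$
and $\chi^{LU}(u),\chi^{LL}(u)$ are obtained by conditioning on $X<x_-$ instead. Set
$$
\chi_{(2)}(u)=\min\{\chi^{UU}(u),\chi^{UL}(u)\},\qquad \chi_{(4)}(u)=\min_{A\in\{UU,UL,LU,LL\}}\chi^A(u).
$$
We say that the two kinds of dependence *coexist* if $\liminf_{u\to1}\chi_{(2)}(u)>0$. Changing signs or exchanging $X$ and $Y$ turns any two adjacent corners into $UU$ and $UL$.

## 4 Theoretical properties of the model

### 4.1 Arbitrary independent innovations

**Theorem 4.1 (Tails that permit coexistence).** *Let the $w_j$ in (1) be independent, with arbitrary laws.*

*(i) Coexistence implies that the law of $X$ is in $\mathcal{OS}$.*

*(ii) For every continuous $F\in\mathcal{OS}$ there are i.i.d. symmetric $w_1,w_2$ such that $X=w_1+w_2$ and $Y=w_1-w_2$ satisfy $\inf_u\chi_{(4)}(u)>0$ and $\Pr(X>x)\asymp\overline F(x)$.*

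*(iii) Fix the innovations and $(b_j)$. If coexistence holds for all $(a_j)$ in a set of positive Lebesgue measure, then some innovation has an infinite moment.*

**Corollary 4.2.** *If each $w_j$ is Gaussian, variance-gamma of any shape, or a mixture of the two, then coexistence is impossible.*

There are thus three situations. Symmetric non-Gaussian stable innovations with a common index give coexistence whenever the products $a_jb_j$ take both signs (Yoo et al., Theorem 4.1). Symmetric normal inverse Gaussian innovations can give it, but only on a null set of coefficients. Variance-gamma innovations never do.

### 4.2 Variance-gamma innovations with known labels

Given the labels, $(X,Y)$ is log-concave. The results of this subsection use only that property, so they also allow jointly log-concave innovations that are dependent.

**Theorem 4.3 (Exact frontier).** *Let $(X,Y)$ be log-concave and $u\in(1/2,1)$.*

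*(i) There are $\rho\in[\varepsilon,1-\varepsilon]$ and $\vartheta\in[0,\pi]$ such that the pair*
$$
\tilde Y=\rho E_1-(1-\rho)E_2,\qquad \tilde X=\tilde Y\cos\vartheta+(E_1+E_2)\sin\vartheta \tag{3}
$$
*has $\tilde\chi^{UU}(u)\ge\chi^{UU}(u)$ and $\tilde\chi^{UL}(u)\ge\chi^{UL}(u)$.*

*(ii) Let $z>0$ solve $e^z/2-1-z=\ell-\log2$. Then*
$$
\chi_{(2)}(u)\le(1+z)e^{-z},
$$
*with equality for $(E_1+E_2,E_1-E_2)$. As $u\to1$, this bound is asymptotic to $\log\ell/(2\ell)$.*

The pairs (3) are limits of the model with $K=2$, as the $t_j$ and the measurement error tend to zero. Neither more basis functions nor richer dynamics can therefore move the frontier. Requiring all four corners costs a further logarithmic factor.

**Theorem 4.4 (All four corners).** *The supremum of $\chi_{(4)}(u)$ over all log-concave pairs is asymptotic to $1/\ell$ as $u\to1$. This rate and constant are attained by the sum and difference of two i.i.d. symmetric Laplace variables.*

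Dependence in one corner also limits the residual dependence, in the sense of Ledford and Tawn (1996), in the adjacent corner.

**Proposition 4.5 (Residual opposite-tail dependence).** *Let $(X,Y)$ be log-concave and $0<\eta<1$. If $\Pr(X>x_+,Y<y_-)\ge\varepsilon^{1/\eta+o(1)}$ as $u\to1$, then*
$$
\limsup_{u\to1}\chi^{UU}(u)\le1-\eta(1-\eta)^{1/\eta-1}.
$$
*The bound cannot be lowered.*

For instance, if the opposite corner is as likely as under independence, then $\eta=1/2$ and the same-tail coefficient is at most $3/4$ in the limit.

### 4.3 Variance-gamma innovations with latent labels

Integrating out the labels can destroy log-concavity. For $p,\delta\in(0,1/2]$, let $\mathcal C(p,\delta)$ consist of all pairs (1) in which each innovation is a centred Gaussian or has the form (2) with
$$
p\le p_j\le1-\delta,\qquad \delta\le s_j/t_j\le1/\delta .
$$
The number of innovations, the coefficients and the scales are otherwise unrestricted.

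**Theorem 4.6 (Duration of coexistence under switching).** *There is $\gamma>0$, depending only on $\delta$, such that for all $p\in(0,1/2]$ and $u\ge3/4$,*
$$
\frac1{4+2p\ell}\le\sup_{\mathcal C(p,\delta)}\chi_{(4)}(u)\le\sup_{\mathcal C(p,\delta)}\chi_{(2)}(u)\le\frac2{(p\ell)^\gamma}.
$$
*In particular, for fixed $\delta$, either supremum tends to zero if and only if $p\ell\to\infty$.*

Rare switching can thus imitate coexistence up to log return periods of order $1/p$, and no further.

### 4.4 Examples

The following pairs supply the lower bounds. Calculations are in Appendix A.

*Example 1.* The pair $(E_1+E_2,E_1-E_2)$ attains Theorem 4.3(ii). The common coefficient is about $0.244$ at $u=0.99$ and $0.196$ at $u=0.999$.

*Example 2.* Let $X=w_1+w_2$ and $Y=w_1-w_2$, with $s_j=t_j=1$, $p_j=p'$ and $\sigma_j\to0$. Whenever $x_+>0$, all four coefficients equal
$$
\{2+p'x_+/(2-p')\}^{-1}. \tag{4}
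$$

*Example 3.* The pairs $(E_1+\eta E_2,E_1-\kappa E_2)$ approach the bound in Proposition 4.5 as $\kappa\downarrow0$.

*Example 4.* Let $X=w_1+w_2$ and $Y=w_1-w_2$, with $p_j=1/2$, $s_j=1$, $t_j=1/2$ and $\sigma_j^2=\frac23\log\ell$. Then $\chi_{(2)}(u)\ge\ell^{-3/4+o(1)}$. So latent labels can beat the log-concave rate even when switching is frequent, and the exponent in Theorem 4.6 cannot exceed $3/4$.

## 5 Discussion and conclusion

The separation of same-tail and opposite-tail dependence in the example of Yoo et al. is a property of the variance-gamma family. Different pairs of sites may have different kinds of asymptotic dependence, but no pair can have both. Obtaining both on an open set of coefficients requires an innovation with an infinite moment, as in their stable version.

The obstruction is mild at observable thresholds, as Example 1 shows. A variance-gamma fit may reproduce moderate dependence in adjacent corners, but it cannot keep that dependence under extrapolation. Given the labels, Theorem 4.3 says exactly how much can remain at each return period.

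Three questions remain open. We have not found the best exponent in Theorem 4.6, nor treated unbounded skewness or switching probabilities tending to one. The four-corner bound is sharp only asymptotically, and its exact finite-threshold form is unknown.

## Appendix A. Details of the examples

**Example 1.** Given $X$, the variable $Y$ is uniform on $[-X,X]$. We have $(1+x_+)e^{-x_+}=\varepsilon$ and $y_+=\ell-\log2$. Hence $z=x_+-y_+=\log\{2(1+x_+)\}$ solves the equation in Theorem 4.3(ii), and
$$
\Pr(X>x_+,Y>y_+)=\int_{x_+}^\infty\tfrac12(x-y_+)e^{-x}\,dx=\varepsilon(1+z)e^{-z}.
$$
The $UL$ corner is the same by symmetry.

**Example 2.** For $\sigma_j=0$ and $x\ge0$,
$$
\Pr(X>x)=p'e^{-x}(1-p'/2+p'x/4),\qquad \Pr(w_1-|w_2|>x)=\tfrac12p'e^{-x}(1-p'/2).
$$
Their ratio gives (4), which is also the limit as $\sigma_j\downarrow0$. For $p'=1$ it is asymptotic to $1/\ell$.

For Theorem 4.6, take $p'=\max(p,2\varepsilon)\le1/2$. Then $\Pr(X>0)>\varepsilon$ and $\Pr(X>x)\le e^{-x/2}$, so $0<x_+\le2\ell$. Thus $p'x_+\le2p\ell+2$, and (4) is at least $1/(4+2p\ell)$.

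**Example 3.** Here $x_+=\ell-\log(1-\eta)+o(1)$, $y_+=\ell-\log(1+\kappa)$ and $y_-=-\kappa\ell+O(1)$. For large $\ell$ the $UL$ corner contains $\{E_1\le1,\,E_2>x_+/\eta\}$, whose probability has order $\varepsilon^{1/\eta}$. Conditioning on $E_2$ and using dominated convergence,
$$
\lim_{u\to1}\chi^{UU}(u)=\mathbb E\min\{(1-\eta)e^{\eta E_2},(1+\kappa)e^{-\kappa E_2}\}.
$$
As $\kappa\downarrow0$ this tends to $\int_0^\infty\min\{(1-\eta)e^{-(1-\eta)t},e^{-t}\}\,dt=1-\eta(1-\eta)^{1/\eta-1}$.

**Example 4.** We have $e^{\sigma_j^2/2}=\ell^{1/3}$. Conditioning on the labels gives $\Pr(X>x)\le C\ell e^{-x}$ and $\Pr(Y>x)\le C\ell^{1/3}e^{-x}$ for $\ell\le x\le2\ell$ and large $\ell$. Hence $x_+\le\ell+\log\ell+C'$ and $y_+\le\ell+\frac13\log\ell+C'$. The $UU$ corner therefore contains
$$
\{0\le w_2-\tfrac13\log\ell\le1\}\cap\{w_1>\ell+\tfrac23\log\ell+C'+1\}.
$$
The Gaussian regime gives the first event probability at least $\ell^{-1/12+o(1)}$. The second has probability at least $\varepsilon\ell^{-2/3+o(1)}$. Exchanging $w_1$ and $w_2$ treats the $UL$ corner.

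## Appendix B. Linear combinations of arbitrary innovations

Split $X=U+V$ into the independent parts
$$
U=\sum_{a_jb_j>0}a_jw_j,\qquad V=\sum_{a_jb_j\le0}a_jw_j .
$$
We use Harris's inequality: an increasing and a decreasing event of independent real variables are negatively correlated (Harris, 1960; Esary et al., 1967).

**Lemma B.1.** *For every real $q$,*
$$
\chi^{UU}(u)\le\Pr(V\le q\mid X>x_+)+\Pr(V>q),\qquad \chi^{UL}(u)\le\Pr(U\le q\mid X>x_+)+\Pr(U>q).
$$
*In particular, if $\chi_{(2)}(u)\ge2c$ and $\Pr(U>q),\Pr(V>q)\le c$, then*
$$
\Pr(U>x_+-q)\ge c\varepsilon,\qquad \Pr(V>x_+-q)\ge c\varepsilon. \tag{5}
$$

*Proof.* Change the signs of the innovations so that $a_j\ge0$, and $b_j\le0$ when $a_j=0$. Condition on the innovations in $U$. In the remaining ones, $\{V>q\}$ is increasing and $\{Y>y_+\}$ is decreasing. Hence $\Pr(V>q,Y>y_+)\le\varepsilon\Pr(V>q)$, which gives the first inequality. The second follows in the same way from $\{U>q\}$ and $\{Y<y_-\}$. For (5), note that $X>x_+$ and $V\le q$ imply $U>x_+-q$, and symmetrically. ∎

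**Proof of Theorem 4.1.** (i) Suppose $\chi_{(2)}(u)\ge2c>0$ for all $u$ near one, and let $F$ be the law of $X$.

We first show that $U$ and $V$ are unbounded above. Suppose $V$ has a finite upper endpoint. For each $q$ below the upper endpoint of $U$, the event $X>x_+$ then forces $U>q$ once $u$ is near one. Lemma B.1 gives $\Pr(U>q)\ge2c$ for all such $q$, so $U$ has an atom at a finite upper endpoint. Exchanging roles, so does $V$. Then $X$ has an atom, a contradiction. The same argument applies if $U$ is bounded above.

Choose $q$ as in Lemma B.1. By (5), there is $C$ such that for all real $x$,
$$
\overline F(x)\le C\overline F_U(x-q),\qquad \overline F(x)\le C\overline F_V(x-q).
$$
Also $\overline F(x)\ge\overline F_U(x-r)\overline F_V(r)$ for every $r$. Therefore
$$
\overline F(x-r)\le C\overline F_U(x-r-q)\le C\overline F(x)/\overline F_V(r+q).
$$
Bounding the two factors of the convolution in turn gives $\overline{F\star F}(x)\le C^2\overline F(x-2q)\le C'\overline F(x)$. The same inequalities show that
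$$
\overline F_U\asymp\overline F\asymp\overline F_V. \tag{6}
$$

(ii) Let $H$ be $F$ conditioned on $(0,\infty)$, and let $m$ be its median. Since $\overline H\asymp\overline F$, we have $\overline{H\star H}\le C\overline H$ for some $C$. Take $w_i$ symmetric with $|w_i|\sim H$. For $x\ge0$,
$$
\overline H(x)/4\le\Pr(X>x)\le C\overline H(x),\qquad \overline H(x)/2\le\overline{H\star H}(x+m)\le C\overline H(x+m).
$$
Consequently
$$
\Pr(X>x,Y>x)\ge\Pr(w_1>x+m,|w_2|\le m)=\overline H(x+m)/4\ge\Pr(X>x)/(8C^2).
$$
The variables $\pm X,\pm Y$ have the same law, and the four corners are symmetric.

(iii) Restrict the coefficient set to an open orthant in which it has positive measure. This fixes which indices belong to $U$ and to $V$, and by (i) neither group is empty. By Fubini's theorem, coexistence holds for both $U+V$ and $U+rV$ for some choice of coefficients and some $r>1$. Then (6) gives $\overline F_V(rx)\ge c'\overline F_V(x)$ for large $x$. Iteration bounds $\overline F_V$ below by a power, so $V$, and hence some $w_j$, has an infinite moment. ∎

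**Proof of Corollary 4.2.** Let $L(\theta)=\mathbb Ee^{\theta X}=\theta\int e^{\theta x}\overline F(x)\,dx$ for $\theta>0$. If $F\in\mathcal{OS}$, then $L^2\le CL$, so $L\le C$ wherever it is finite. A variance-gamma moment generating function is finite near zero and diverges at both ends of its domain. Hence, for the stated innovations, $L(\theta)$ is finite for small $\theta$ and tends to infinity as $\theta$ increases to the end of its domain. This is also true when $X$ is Gaussian. So $F\notin\mathcal{OS}$. ∎

## Appendix C. Log-concave pairs

Let $f$ be the density of $Y$, and let $h$ and $H$ be its conditional density and distribution function given $X>x_+$. Both densities are log-concave, and $h\le f/\varepsilon$. Write $\chi_+=\chi^{UU}(u)$ and $\chi_-=\chi^{UL}(u)$.

Comparison with piecewise log-affine densities is a standard way to prove sharp log-concave inequalities; see Fradelizi and Guédon (2004) and, recently, Grechuk and Zabarankin (2026). Here the two nested densities $f$ and $h$ must be compared together.

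Put $r_\pm=f(y_\pm)/\varepsilon$ and $D=y_+-y_-$. Tangent lines to the logarithms of the survival and distribution functions give, for all $y$,
$$
\Pr(Y>y)\le\varepsilon e^{-r_+(y-y_+)},\qquad \Pr(Y<y)\le\varepsilon e^{-r_-(y_--y)}. \tag{7}
$$
Evaluating both at the point where $\Pr(Y>y)=\rho$ yields
$$
D\ge\frac{\log(\rho/\varepsilon)}{r_+}+\frac{\log\{(1-\rho)/\varepsilon\}}{r_-},\qquad 0<\rho<1. \tag{8}
$$

**Proof of Theorem 4.3(i).** Take $\rho=r_-/(r_++r_-)$. The ratio $f/F_Y$ is nonincreasing, so $\varepsilon r_+\le(1-\varepsilon)r_-$, that is, $\rho\ge\varepsilon$. Symmetrically, $1-\rho\ge\varepsilon$.

The right side of (8) is then the distance between the upper and lower $\varepsilon$-quantiles of $E_1/r_+-E_2/r_-$. We can therefore dilate this variable by a factor at least one, and translate it, so that those quantiles become $y_\pm$. After an increasing affine transformation of $Y$, we may assume that the result is $\tilde Y$ in (3). Its exponential tail rates are at most $r_\pm$, so (7) gives
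$$
\Pr(Y>y)\le\Pr(\tilde Y>y)\ \ (y\ge y_+),\qquad \Pr(Y<y)\le\Pr(\tilde Y<y)\ \ (y\le y_-). \tag{9}
$$

As $\vartheta$ runs from $0$ to $\pi$, the point $(\tilde\chi_+,\tilde\chi_-)$ moves continuously from $(1,0)$ to $(0,1)$. Choose $\vartheta$ with $\tilde\chi_+-\tilde\chi_-=\chi_+-\chi_-$. At an endpoint the two points coincide. So let $0<\vartheta<\pi$, and suppose for a contradiction that $\tilde\chi_+<\chi_+$ and $\tilde\chi_-<\chi_-$.

The pair $(\tilde Y,E_1+E_2)$ has density $e^{-s}$ on $\{s>s_0(y)\}$, where $s_0(y)=\max\{y/\rho,-y/(1-\rho)\}$. Thus $\tilde Y$ has density $\tilde f=e^{-s_0}$. The event $\tilde X>\tilde x_+$ says that $s$ exceeds an affine function of $y$. Hence the conditional density of $\tilde Y$ on this event is
$$
\tilde h=\min(\tilde f/\varepsilon,e^\lambda),\qquad \lambda\text{ affine}.
$$
The set $\{e^\lambda<\tilde f/\varepsilon\}$ is an interval $(n_-,n_+)$, possibly unbounded. We have $n_+>y_+$, since otherwise the everywhere positive density $\tilde h$ would put mass one on $(y_+,\infty)$. Likewise $n_-<y_-$.

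By (9), $\int_{n_+}^\infty h\le\int_{n_+}^\infty\tilde h$. As $\chi_+>\tilde\chi_+$, it follows that $h>e^\lambda$ somewhere in $(y_+,n_+)$. Similarly, $h>e^\lambda$ somewhere in $(n_-,y_-)$. Log-concavity then gives $h>\tilde h$ throughout $[y_-,y_+]$. So $h$ has more mass than $\tilde h$ on each of the three intervals cut out by $y_\pm$, which is impossible. ∎

**Proof of Theorem 4.3(ii).** Let $c=\chi_{(2)}(u)$, $v=e^{-z}$ and $\ell'=\ell-\log2$. We may assume $c\ge v$. The support of $h$ is an interval, so $c<1/2$.

Let $Q=H^{-1}$. The function $h\circ Q$ is concave, because its derivative is $(\log h)'\circ Q$ (Bobkov, 1996). Hence $Q'=1/(h\circ Q)$ is convex, and its average over $[q,1-q]$ is nonincreasing in $q$.

We have $Q(1-c)-Q(c)\ge D$. By (7) and $h\le f/\varepsilon$, and then (8) with $\rho=1/2$,
$$
Q(1-v)-Q(v)\le D+z(1/r_++1/r_-)\le D(1+z/\ell').
$$
Comparing the two averages gives $1-2c\ge(1-2v)\ell'/(\ell'+z)$. The equation for $z$ says that $1-2v=2v(\ell'+z)$. Therefore $1-2c\ge2v\ell'=1-2v(1+z)$, which is the bound. Equality is Example 1, and the asymptotic form follows from $e^z\sim2\ell$. ∎

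**Proof of Theorem 4.4.** Example 2 with $p'=1$ gives the lower bound. For the upper bound, assume that $\ell$ is large and all four coefficients are at least $1/\ell$. The law cannot lie on a line, so it has a density $f_{XY}$. Normalize so that $x_-=y_-=0$ and $x_+=y_+=1$, and let $\mu_X,\mu_Y\in(0,1)$ be the medians. All error terms below are uniform over the laws considered.

The function $m(x,y)=\varepsilon^{-1}\int_x^\infty f_{XY}(s,y)\,ds$ is log-concave, and $m(1,\cdot)=h$. Put $d=\ell^{-1/2}$ and $y_0=1-d$. The convex support of the law meets all four corners, so $m$ is positive near $(1,y_0)$. A supporting plane of $\log m$ there gives
$$
m(x,y)\le h(y_0)\exp\{-r(x-1)+\beta(y-y_0)\}. \tag{10}
$$

The density $h$ puts mass at least $1/\ell$ on each of $(-\infty,0)$ and $(1,\infty)$. By concavity, $h(y)\le e^{-\beta y_0}h(y+y_0)$ for $y<0$, and $h(y)\le e^{\beta d}h(y-d)$ for $y>1$. The tangent to $\log H$ at $y_0$ gives $H(0)\le e^{-y_0h(y_0)}$. These three facts imply
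$$
-\sqrt\ell\log\ell\le\beta\le2\log\ell,\qquad h(y_0)\le2\log\ell .
$$
Now integrate (10) over $0\le y\le1$ at $x=\mu_X$. The left side is at least $(1/2-2\varepsilon)/\varepsilon$, so
$$
r\ge r_X:=\frac{\ell-2\sqrt\ell\log\ell}{1-\mu_X}.
$$
Set $g=\max\{h(1-d),(\log\ell)^{-2}\}$. For $x,y\ge0$ we obtain
$$
m(1+x,1+y)\le\{1+o(1)\}\,g\exp(-r_Xx+2y\log\ell).
$$

Define $g'$ and $r_Y$ by exchanging $X$ and $Y$. Split the $UU$ corner along the line $x=ky$, and apply the last bound on one side and its counterpart on the other:
$$
\chi^{UU}(u)\le\{1+o(1)\}\left(\frac g{r_Xk-2\log\ell}+\frac{g'}{r_Y/k-2\log\ell}\right).
$$
Choose $k=\{gr_Y/(g'r_X)\}^{1/2}$. Both $r_Xk$ and $r_Y/k$ exceed $\ell/(\log\ell)^2$, so
$$
\chi^{UU}(u)\le\frac{2+o(1)}\ell\{gg'(1-\mu_X)(1-\mu_Y)\}^{1/2}.
$$

Multiply this by its three reflected versions. The eight factors of type $g$ form four pairs, one for each conditional density. Log-concavity and Jensen's inequality give $(1-2d)\{h(d)h(1-d)\}^{1/2}\le1$. Together with $h(d),h(1-d)\le2\log\ell$, this bounds the product within each pair by $1+o(1)$. Hence
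$$
\prod_A\chi^A(u)\le\frac{16+o(1)}{\ell^4}\,\mu_X(1-\mu_X)\mu_Y(1-\mu_Y)\le\frac{1+o(1)}{\ell^4}.\qquad∎
$$

**Proof of Proposition 4.5.** The function $\varphi(\beta)=\sup_{s>0}(1-e^{-s})e^{-\beta s}=\beta^\beta/(1+\beta)^{1+\beta}$ decreases from $1$ to $0$ on $[0,\infty)$. Fix $u$. The hypothesis gives $\chi_->0$ for $u$ near one, so $\chi_+<1$.

Define $y(\tau)$ by $\Pr\{Y>y(\tau)\}=e^{-\tau}$. This function is increasing and concave, so $\tau\mapsto\log H(y(\tau))$ is nondecreasing and concave. Let $\beta$ be a supporting slope at $\tau=\ell$, where the value is $\log(1-\chi_+)$.

Since $h\le f/\varepsilon$, we have $(1-\chi_+)e^{\beta s}\ge H(y(\ell+s))\ge1-e^{-s}$ for all $s>0$. Thus $1-\chi_+\ge\varphi(\beta)$. Evaluating the same supporting line at $\tau=-\log(1-\varepsilon)$ gives $\chi_-\le\{\varepsilon/(1-\varepsilon)\}^\beta$. The hypothesis now forces $\beta\le1/\eta-1+o(1)$, and $\varphi(1/\eta-1)=\eta(1-\eta)^{1/\eta-1}$. Sharpness is Example 3. ∎

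## Appendix D. Linear combinations with latent labels

In this appendix $C$ denotes positive constants that depend only on $\delta$ and may change from line to line.

Adding an arbitrarily small switching term to $X$ changes the copula arbitrarily little, so we may assume that $X$ contains one. Discard terms with $a_j=0$ from $U$ and $V$, and absorb the other $a_j$ into the $w_j$. This preserves the restrictions on $p_j$ and $s_j/t_j$. For purely Gaussian terms put $p_j=s_j=t_j=0$. Rescale so that $\max_js_j=1$, and set
$$
v_j=\sigma_j^2+p_js_j^2,\qquad v=\sum_jv_j .
$$
Then $\mathbb Ew_j^2\le Cv_j$.

Say that $j$ *fires* if $B_j=1$ and $w_j>0$. This has probability $\alpha_j\in[\delta p_j/2,p_j]$, and given firing, $w_j$ is exponential with mean $s_j$. Below, $W=\sum(w_j-\mathbb Ew_j)$ is a sum over any nonempty set of indices, and $v_W$ is the corresponding sum of the $v_j$.

**Lemma D.1.** *Let $K_j(\theta)=\log\mathbb Ee^{\theta(w_j-\mathbb Ew_j)}$ for $\theta\ge0$.*

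*(a) $K_j(\theta)\le Cv_j\theta^2$ if $\theta s_j\le3/4$, and $K_j(\theta)\ge v_j\theta^2/C$ if $\theta\le1/2$.*

*(b) $\Pr\{W>C(\sqrt{v_Wm}+m)\}\le e^{-m}$ for $m>0$.*

*(c) There is $C_0=C_0(\delta)\ge1$ such that $\Pr(W>\sqrt{v_Wm}/C_0)>e^{-m}$ whenever $C_0\le m\le v_W/C_0$.*

*Proof.* We drop the index in (a). The upper bound follows from Taylor expansion in
$$
\mathbb Ee^{\theta w}\le e^{\theta^2\sigma^2/2}\left[1-p+\frac p{(1-\theta s)(1+\theta t)}\right].
$$
For the lower bound, note that $\mathbb Ew\le ps$. The firing event gives $\mathbb E(w-\mathbb Ew)_+^2\ge ps^2/C$. The Gaussian regime gives the lower bound $\sigma^2/C$ if $\sigma\ge ps$, and otherwise $\sigma^2\le ps^2$. Thus $\mathbb E(w-\mathbb Ew)_+^2\ge(\sigma^2+ps^2)/C$. When $\theta\sigma$ is at most a large constant, apply $e^x\ge1+x+x_+^2/2$. Otherwise use $K(\theta)\ge\log\delta+\theta^2\sigma^2/2-1/2$.

Part (b) is Chernoff's bound. For (c), let $K_W=\sum K_j$. The Paley–Zygmund inequality gives
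$$
\Pr\{\theta W>K_W(\theta)-\log2\}\ge\tfrac14e^{-K_W(2\theta)}.
$$
Take $\theta$ to be a small constant times $\sqrt{m/v_W}$, and apply (a). ∎

The next lemma uses Stein's integration by parts within each regime.

**Lemma D.2.** *For $y>0$,*
$$
\mathbb E(W-y\mid W>y)\le C\{v-\log\Pr(W>y)\}/y .
$$
*If the left side is at most $\mu$ throughout $[y_1,y_2]$, then $\Pr(W>y_1)\ge e^{(y_2-y_1)/\mu-1}\Pr(W>y_2)$.*

*Proof.* Let $g(w)=(w-y)_+$, so that $y\,\mathbb Eg(W)\le\mathbb E\{Wg(W)\}$. Decompose
$$
w_j-\mathbb Ew_j=(1-B_j)\sigma_jG_j+B_js_j(E_j-1)-B_jt_j(E_j'-1)+(B_j-p_j)(s_j-t_j).
$$
Use the identities $\mathbb E\{Gf(G)\}=\mathbb Ef'(G)$ and $\mathbb E\{(E-1)f(E)\}=\mathbb E\{Ef'(E)\}$. The first three terms then contribute at most
$$
\mathbb E\{\sigma_j^2+B_j(s_j^2E_j+t_j^2E_j');\,W>y\}
$$
to $\mathbb E\{Wg(W)\}$.

For the fourth term, let $W^i$ be $W$ with $B_j$ set to $i$, and put $D_j=\sigma_j|G_j|+s_jE_j+t_jE_j'$. Since $|g(W^1)-g(W^0)|\le D_j(1_{\{W^1>y\}}+1_{\{W^0>y\}})$,
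$$
|\mathbb E\{(B_j-p_j)g(W)\}|=p_j(1-p_j)\,|\mathbb E\{g(W^1)-g(W^0)\}|\le\mathbb E\{(B_j+p_j)D_j;\,W>y\}.
$$
Thus $y\,\mathbb Eg(W)\le C\,\mathbb E(\Gamma;W>y)$, where $\Gamma=\sum_j\{\sigma_j^2+s_j(B_j+p_j)D_j\}$.

For $0\le z\le\delta/2$ we have $\log\mathbb Ee^{zD_j}\le Cz(\sigma_j+s_j)+z^2\sigma_j^2/2$. With $z=\delta s_j(B_j+p_j)/4$, this is at most $C\{\sigma_j^2+s_j^2(B_j+p_j)\}$. Averaging over the labels gives $\log\mathbb Ee^{\delta\Gamma/4}\le Cv$. Jensen's inequality, conditional on $W>y$, now yields $\mathbb E(\Gamma\mid W>y)\le C\{v-\log\Pr(W>y)\}$. This proves the first claim.

For the second we may assume $y_2-y_1\ge\mu$. The function $\Pi(y)=\mathbb E(W-y)_+$ satisfies $\Pi'\le-\Pi/\mu$ on $[y_1,y_2]$. Hence
$$
\mu\Pr(W>y_1)\ge\Pi(y_1)\ge e^{(y_2-y_1)/\mu-1}\,\Pi(y_2-\mu)\ge e^{(y_2-y_1)/\mu-1}\mu\Pr(W>y_2).\qquad∎
$$

We also need the closure of log-concave distribution functions under convolution. This is the reflected form of the theorem that increasing failure rate is preserved by convolution (Barlow et al., 1963, Theorem 3.2).

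**Lemma D.3.** *Let $T$ be a finite sum of independent variables, each of which is zero with some probability and otherwise exponential with mean at most $s$. If $E$ is independent of $T$, then $sE+T$ is log-concave.*

*Proof.* Take $s=1$. By passing to a limit, we may assume that all the means are less than one. The density of $E+T$ is $e^{-y}\,\mathbb E(e^T;T\le y)$. The second factor is proportional to the distribution function of $T$ under exponential tilting. Under that tilting the summands remain independent, and each has a distribution function that is concave on $[0,\infty)$, hence log-concave. So is their convolution. ∎

**Proof of Theorem 4.6.** The lower bound is Example 2. For the upper bound, write $\chi_{(2)}(u)=2c>0$ and $k=\log(1/c)\ge\log4$. It suffices to prove
$$
p\ell\le e^{Ck}.
$$
We may therefore assume that $\ell$ exceeds a large constant depending on $\delta$, and that $p\ell\ge e^k$. Thus $k+\log(1/p)\le\log\ell$.

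Centre $U$, $V$ and $X$, and write $x=x_+$. By Lemma D.1(b), the bounds (5) hold with $q=C(\sqrt{vk}+k)$.

Let a term with $s_j=1$ fire, and apply Chebyshev's inequality to the rest of $X$. This shows that
$$
x\ge\ell-\log\ell-C(1+\sqrt v). \tag{11}
$$
If $v>C_0\ell$, Lemma D.1(c) gives $x\ge\sqrt{v\ell}/C_0$. Using (11) when $v\le C_0\ell$, we conclude that always $x\ge(\ell+\sqrt{v\ell})/C$.

*Step 1: the total variance satisfies $v\le Ck$.* By symmetry assume $v_V\ge v/2$. Let $m=\kappa^2k$, where $\kappa$ is a large constant depending on $\delta$. We may suppose $v\ge2C_0m$, since otherwise there is nothing to prove. By Lemma D.1(c),
$$
\Pr(V>t)\ge e^{-m},\qquad t=\kappa\sqrt{vk}/(2C_0).
$$
Choosing first $\kappa$ and then $\ell$ large ensures that $2q\le t\le x/2$.

On $[x-t,x-q]$ the tail of $U$ is at least $c\varepsilon\ge e^{-2\ell}$. By Lemma D.2, its mean excess there is at most $\mu=C(1+\sqrt{v/\ell})$. Consequently
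$$
\varepsilon\ge\Pr(V>t)\Pr(U>x-t)\ge e^{-m}e^{t/(2\mu)-1}c\varepsilon .
$$
So $t\le6\mu m$, that is, $\sqrt v\le C\sqrt k(1+\sqrt{v/\ell})$. Since $k\le\log\ell$, we obtain $v\le Ck$. It follows that $q\le Ck$ and, by (11), $x\ge\ell-C\log\ell$.

*Step 2: the tail of $U$ is carried by large jumps.* Call $j$ *large* if $s_j\ge1/2$. The sum of the $p_j$ over large indices is at most $4v\le Ck$. Let $\mathcal I$ be the set of large indices in $U$ that fire, and put
$$
R=\sum_{j\in\mathcal I}w_j,\qquad N=U-R .
$$
Given $\mathcal I$, these two variables are independent, and
$$
\mathbb E(e^{3N/2}\mid\mathcal I)\le e^{Ck},\qquad \Pr(N>-Ck\mid\mathcal I)\ge1/2. \tag{12}
$$
To verify (12), note that $N$ has three parts:

- The centred terms that are not large are covered by Lemma D.1(a).
- The centring constants of the large terms total at most $Cv$ in absolute value.
- A large term that does not fire is Gaussian or negative. Its conditional exponential moment at $3/2$ is at most $e^{9\sigma_j^2/8}$, its conditional mean is at least $-Cp_j$, and its conditional second moment is at most $Cv_j$.

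Independence gives the first bound in (12), and Chebyshev's inequality gives the second.

Let $\mathcal E$ be the event that some $j\in\mathcal I$ has $s_j\ge2/3$, and put $\phi(y)=\Pr(R>y,\mathcal E)$. On $\mathcal E$, the sum $R$ contains an exponential variable of mean at least $2/3$. Hence, for all real $y$ and $z\ge0$,
$$
\Pr(R>y-z\mid\mathcal I)\le e^{3z/2}\Pr(R>y\mid\mathcal I). \tag{13}
$$
Taking $z=(q+N)_+$ and using (12) gives $\Pr(U>x-q,\mathcal E)\le e^{Ck}\phi(x)$.

On the complement, $\mathbb E(e^{5R/4};\mathcal E^c)\le\prod_{j\text{ large}}(1+5\alpha_j)\le e^{Ck}$. Markov's inequality and (12) then give
$$
\Pr(U>x-q,\mathcal E^c)\le e^{Ck-5x/4}\le c\varepsilon/2 .
$$
Together with (5), these bounds imply $\phi(x)\ge e^{-Ck}\varepsilon$.

*Step 3: interpolation to lower levels.* Order the large indices of $U$ by decreasing $s_j$. The probability that $j$ is the first to fire is
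$$
\pi_j=\alpha_j\prod_{i<j}(1-\alpha_i)\ge pe^{-Ck},
$$
because $\alpha_i\le1-\delta$ and $\sum\alpha_i\le Ck$. Let $\overline F_j$ be the tail of $R$ on this event. It is log-concave by Lemma D.3, and $\overline F_j(0)=1$. For $0\le r\le1$, summing over $s_j\ge2/3$,
$$
\phi(rx)=\sum_j\pi_j\overline F_j(rx)\ge\sum_j\pi_j^{1-r}\{\pi_j\overline F_j(x)\}^r\ge(pe^{-Ck})^{1-r}\phi(x)^r .
$$
Therefore
$$
\phi(y)\ge\zeta e^{-\theta y}\quad(0\le y\le x),\qquad \zeta=pe^{-Ck},\qquad \theta x=\log(p/\varepsilon)\ge\ell/2. \tag{14}
$$
Steps 2 and 3 apply equally to $V$. Denote the corresponding objects by $R'$ and $\mathcal E'$.

*Step 4: sharing the exceedance between $U$ and $V$.* Apply (14) first to $R'$ and then to $R$:
$$
\begin{aligned}
\Pr(R+R'>x,\mathcal E,\mathcal E')&\ge\zeta e^{-\theta x}\,\mathbb E\{e^{\theta\min(R,x)};\mathcal E\}\\
&\ge\zeta e^{-\theta x}\int_0^x\theta e^{\theta y}\phi(y)\,dy\\
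&\ge\zeta^2\theta x\,e^{-\theta x}\ \ge\ e^{-Ck}p\ell\,\varepsilon .
\end{aligned}
$$
On the other hand, (12) and (13) give
$$
\varepsilon=\Pr(U+V>x)\ge\tfrac14\Pr(R+R'>x+Ck,\mathcal E,\mathcal E')\ge e^{-Ck}\Pr(R+R'>x,\mathcal E,\mathcal E').
$$
Hence $p\ell\le e^{Ck}=c^{-C}$, and the theorem follows with $\gamma=1/C$. ∎

## References

Balkema, G. and Nolde, N. (2010). Asymptotic independence for unimodal densities. *Advances in Applied Probability*, 42, 411–432.

Barlow, R. E., Marshall, A. W. and Proschan, F. (1963). Properties of probability distributions with monotone hazard rate. *Annals of Mathematical Statistics*, 34, 375–389.

Bobkov, S. (1996). Extremal properties of half-spaces for log-concave distributions. *Annals of Probability*, 24, 35–48.

Engelke, S., Opitz, T. and Wadsworth, J. (2019). Extremal dependence of random scale constructions. *Extremes*, 22, 623–666.

Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. *Annals of Mathematical Statistics*, 38, 1466–1474.

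Fradelizi, M. and Guédon, O. (2004). The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem. *Discrete & Computational Geometry*, 31, 327–335.

Grechuk, B. and Zabarankin, M. (2026). Sharp Chebyshev inequalities for log-concave densities and distribution functions. arXiv:2612.03524.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 13–20.

Klüppelberg, C. (1990). Asymptotic ordering of distribution functions and convolution semigroups. *Semigroup Forum*, 40, 77–92.

Krock, M. L., Monahan, A. H. and Stein, M. L. (2023). Tail dependence as a measure of teleconnected warm and cold extremes of North American wintertime temperatures. *Journal of Climate*, 36, 4461–4473.

Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. *Biometrika*, 83, 169–187.

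Milek, J. (2026). A geometric witness framework for signed multivariate tail-dependence compatibility: asymptotic structure and finite-threshold synthesis. arXiv:2604.23983.

Opitz, T. (2017). Spatial random field models based on Lévy indicator convolutions. arXiv:1710.06826.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 335–343.

Shimura, T. and Watanabe, T. (2005). Infinite divisibility and generalized subexponentiality. *Bernoulli*, 11, 445–469.

Yoo, M., Zhang, L., Wikle, C. K. and Opitz, T. (2025). Modeling high and low extremes with a novel dynamic spatio-temporal model. arXiv:2508.01481.

Zhang, Z., Bolin, D., Engelke, S. and Huser, R. (2023). Extremal dependence of moving average processes driven by exponential-tailed Lévy noise. arXiv:2307.15796.
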